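\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{rem}{Remark}
\newtheorem{defn}{Definition}
\newtheorem{assumption}{Assumption}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\arcosh}{arcosh}

\begin{document}

\title{Lower Bounds for Distributed Convex Optimisation with Scaled Diagonal Dominance and an Unknown Scaling Vector}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Zhang and Fu proved that message-passing converges geometrically for pairwise separable, $(\lambda,w)$-scaled diagonally dominant objectives, even when the nodes know neither $w$ nor convex pairwise components. Their bound is stated in a maximum norm weighted by $w$. We study how far it can be improved by deterministic distributed algorithms with unrestricted messages on $n$ nodes. In that norm, the best worst-case error factor after $t<n$ rounds is exactly $\lambda^t$. Suppose instead that the nodes must compute the weights of the norm from second derivatives in $s$ rounds, where $4(s+t)\le n$, and that each diagonal entry of the Hessian may vary by a factor $M>1$. Then the best factor is $\min\{1,\sqrt{nM}/T_t(1/\lambda)\}$ to within a factor $O_\lambda(\sqrt{s+t})$, where $T_t$ is the Chebyshev polynomial. For fixed $\lambda$, finding a scaling vector takes $\Theta(\log n)$ rounds for quadratic objectives, but $\Theta(n)$ rounds for every $M>1$. Finding continuously differentiable convex components takes $\Theta(\log n)$ rounds in both cases.
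\end{abstract}

\section{Introduction}\label{sec1}

We consider a network of $n$ nodes that must solve
\begin{align}
\min_{x\in\mathbb{R}^n}F(x),\qquad F(x)=\sum_{i\in V}f_i(x_i)+\sum_{(i,j)\in E}f_{ij}(x_i,x_j), \label{eq:F}
\end{align}
where node $i$ holds only the factors that involve $x_i$. Our aim is to find the limits of the convergence theorem of Zhang and Fu \cite{ZF} for the {\em message-passing}, or {\em min-sum}, algorithm.

For quadratic $F$, message-passing converges under diagonal dominance \cite{Weiss} and, more generally, under scaled diagonal dominance, which is then equivalent to the existence of convex pairwise components \cite{Malioutov,Roy2}. Moallemi and Van Roy \cite{Roy1} treated non-quadratic $F$, assuming both scaled diagonal dominance and convex components. Zhang and Fu removed the second assumption. They showed that the error decreases geometrically in a maximum norm weighted by the scaling vector $w$, with a constant that does not depend on $n$. They argued that finding convex components, or finding $w$, may be an optimisation problem in itself, and they asked for better convergence bounds.

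These two points are connected. The algorithm does not use $w$, but the guarantee does, and a node that does not know $w$ cannot tell what the bound says about its own error. One would like a bound, still independent of $n$, in a norm that the nodes can compute. We show that $O(\log n)$ rounds of preparation give such a bound for quadratic objectives. For non-quadratic objectives, $\Omega(n)$ rounds are necessary, whatever deterministic algorithm is used afterwards. This holds as soon as the conditioning value $M$ of \cite{ZF} is allowed to exceed its quadratic value $1$. We also determine the cost of finding convex components. The table gives the worst-case numbers of rounds for fixed $\lambda$ and $M$.

\begin{center}
\begin{tabular}{l|c|c}
Task & $M=1$ (quadratic) & $M>1$\\ \hline
Halve the error in the norm given by the unknown $w$ & $O(1)$ & $O(1)$\\
Halve the error in a norm computed from second derivatives in $O(\log n)$ rounds & $O(1)$ & $\Theta(\log n)$\\
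Find convex $C^1$ components & $\Theta(\log n)$ & $\Theta(\log n)$\\
Find a scaling vector & $\Theta(\log n)$ & $\Theta(n)$
\end{tabular}
\end{center}

We know of no earlier lower bounds for the last three tasks. The closest work is as follows. Weighted maximum-norm bounds for message-passing on linear systems are given in \cite{ZCF}. Upper bounds for local computation follow from the exponential decay of sensitivity \cite{Brown,Shin}, and the Chebyshev argument that we use goes back to \cite{Demko}. Lower bounds such as those of \cite{Scaman} concern oracle-based methods for a variable shared by all nodes. We work in Linial's model \cite{Linial}, where only distance limits an algorithm.

Splitting a quadratic into convex components resembles fractional edge orientation \cite{SuVu}. Our lower bound for it uses the familiar fact that a tree looks locally like a regular graph \cite{Linial,BE}, together with Kesten's spectral radius \cite{Kesten}. Our upper bound averages local solutions, as in \cite{KMW,Dinitz}, where a relative slack $\epsilon$ costs $O(\epsilon^{-1}\log n)$ rounds. We average with squared weights, as in the IMS localisation formula \cite{Cycon}, and obtain the dependence $\epsilon^{-1/2}$ for our problem, with $\epsilon=1-\lambda$.

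Section~\ref{sec2} sets up the model. Section~\ref{sec3} states the main results and Section~\ref{sec4} proves them. Section~\ref{sec5} treats quadratic objectives, and Section~\ref{sec6} lists the remaining gaps.

\section{Problem Formulation}\label{sec2}

\subsection{Distributed Convex Optimisation}

Let $G=(V,E)$ be a simple undirected graph on $V=\{1,\ldots,n\}$, and let $N_i$ be the set of neighbours of $i$. The factors in (\ref{eq:F}) are twice continuously differentiable, and $f_{ji}(y,x)=f_{ij}(x,y)$. They need not be convex or, as in \cite[Sec.~V]{ZF}, coercive. Write $H(x)$ for the Hessian of $F$.

\begin{defn}\label{def:dd}
({\em Scaled Diagonal Dominance} \cite{Roy1}) Let $w$ be a positive vector. A symmetric matrix $A=\{a_{ij}\}$ with positive diagonal is {\em $(\lambda,w)$-dominant} if
\begin{align}
\sum_{j\ne i}w_j|a_{ij}|\le\lambda w_ia_{ii}\quad\text{for all } i. \label{eq:dd}
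\end{align}
We call $F$ $(\lambda,w)$-dominant if every $H(x)$ is. A {\em scaling vector} of $F$ is a vector $v$ such that $F$ is $(\theta,v)$-dominant for some $\theta<1$.
\end{defn}

\begin{assumption}\label{as:1}
Numbers $0<\lambda<1$ and $M\ge1$ are given, and:
\begin{itemize}
\item $F$ is $(\lambda,w)$-dominant for some $w$;
\item $d_i:=\inf_xH_{ii}(x)>0$ and $\sup_xH_{ii}(x)\le Md_i$ for all $i$.
\end{itemize}
\end{assumption}

By Lemma~\ref{lem:spec} below, $F$ is then strongly convex, with a unique minimiser $x^\star$. The case $M=1$ is exactly the quadratic case, because $F(x)-\frac12\sum_id_ix_i^2$ is then pairwise separable and affine in each variable.

\begin{defn}\label{def:sep}
({\em Convex Separation}) A {\em convex separation} of $F$ is a family of $C^1$ functions $\phi_{ij}:\mathbb{R}\to\mathbb{R}$, $i\in V$, $j\in N_i$, such that every $f_{ij}(x_i,x_j)+\phi_{ij}(x_i)+\phi_{ji}(x_j)$ is convex and every $f_i-\sum_{j\in N_i}\phi_{ij}$ is strictly convex.
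\end{defn}

The new components still sum to $F$. Unlike \cite{ZF}, we do not require them to be $C^2$ or coercive.

\subsection{Distributed Algorithms}

An {\em instance} consists of a graph, factors satisfying Assumption~\ref{as:1}, and an initial estimate $x^{(0)}$. The {\em local data} of node $i$ are the factors involving $x_i$, and the labels and initial estimates of $i$ and its neighbours. All nodes know $n$, $\lambda$ and $M$.

\begin{defn}\label{def:alg}
For $t\ge1$, a {\em $t$-round algorithm} is a deterministic rule under which the output of each node $r$ is a function of the local data of the nodes $i$ with $\dist(i,r)<t$.
\end{defn}

Thus the first round collects the local data, and neither message size nor computation is restricted. Depending on the task, node $i$ outputs an estimate $\hat x_i$, a weight $v_i$, or the functions $\phi_{ij}$, $j\in N_i$. One $t$-round algorithm is message-passing with the initial messages of \cite[Thm.~2]{ZF}. Up to additive constants, it is
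\begin{align}
J^{(0)}_{i\to j}(x_j)&=f_{ji}(x_j,x_i^{(0)}),\nonumber\\
J^{(k+1)}_{i\to j}(x_j)&=\min_y\Big\{f_i(y)+f_{ji}(x_j,y)+\sum_{u\in N_i\setminus j}J^{(k)}_{u\to i}(y)\Big\},\label{eq:mp}\\
x_i^{(t)}&=\arg\min_y\Big\{f_i(y)+\sum_{u\in N_i}J^{(t-1)}_{u\to i}(y)\Big\}.\nonumber
\end{align}

For a positive vector $v$, let $\|y\|_v=\max_i|y_i|/v_i$. The norm $\|\cdot\|_w$ in \cite{ZF} serves for all linear terms of $F$ and all initial estimates. We ask the same of a computed norm.

\begin{defn}\label{def:gamma}
An {\em $s$-round weight rule} is an $s$-round algorithm that outputs a positive vector $v$, ignores the initial estimates, and uses the factors only through their second derivatives. The {\em optimal error factor} is
\begin{align*}
\gamma(s,t)=\inf\,\sup\frac{\|\hat x-x^\star\|_v}{\|x^{(0)}-x^\star\|_v}.
\end{align*}
The infimum is over $s$-round weight rules and $t$-round algorithms. The supremum is over instances on $n$ nodes with $x^{(0)}\ne x^\star$.
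\end{defn}

{\bf Notation}: $T_k$ is the Chebyshev polynomial of degree $k$, and $\beta=\arcosh(1/\lambda)$, so that $T_k(1/\lambda)=\cosh k\beta$. Note that $\beta\sim\sqrt{2(1-\lambda)}$ as $\lambda\to1$. We write $\mathbf 1$ for the all-ones vector, and $\nabla_1^2$, $\nabla_{12}$, $\nabla_2^2$ for second partial derivatives. Examples with fewer than $n$ nodes are padded with isolated nodes having $f_i=x_i^2/2$.

\section{Main Results}\label{sec3}

\subsection{Limits on the Convergence Bound}

We begin with the norm used in \cite{ZF}, where the answer is simple.

\begin{thm}\label{thm:1}
Under Assumption~\ref{as:1}, message-passing (\ref{eq:mp}) satisfies
\begin{align}
\|x^{(t)}-x^\star\|_w\le\lambda^t\|x^{(0)}-x^\star\|_w.\label{eq:rate}
\end{align}
If $t<n$, no $t$-round algorithm guarantees a factor smaller than $\lambda^t$, even for quadratic objectives with $w$ known.
\end{thm}

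\begin{rem}
In the indexing of (\ref{eq:mp}), the factor obtained in \cite[Thm.~2]{ZF} is $M\lambda^t/(1-\lambda)$. It is printed there with exponent $t+1$, because its proof writes $x^{(t)}$ for the estimate formed from $J^{(t)}$.
\end{rem}

The next theorem is our principal result. In a computed norm, both $n$ and $M$ must enter the bound.

\begin{thm}\label{thm:2}
Let $M>1$, and let $s,t,m$ be positive integers with $4m(s+t)\le n$. Then
\begin{align}
\min\left\{1,\frac{\sqrt{mM}}{T_t(1/\lambda)}\right\}\le\gamma(s,t)\le\min\left\{1,\frac{1}{\sqrt{1-\lambda^2}}\,\frac{\sqrt{nM}}{T_t(1/\lambda)}\right\}.\label{eq:gamma}
\end{align}
If $\sqrt{mM}>T_t(1/\lambda)$, then for every $s$-round weight rule and $t$-round algorithm there is an instance with $\|\hat x-x^\star\|_v\ge\|x^{(0)}-x^\star\|_v>0$. The lower bounds hold on one fixed graph of maximum degree $4m$, which may be known to all nodes.
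\end{thm}

With $m=\lfloor n/(4(s+t))\rfloor$, the two sides of (\ref{eq:gamma}) differ by a factor of at most $\sqrt{8(s+t)/(1-\lambda^2)}$. Solving for $s$ or $t$ gives the following.

\begin{cor}\label{cor:1}
Fix $\lambda$ and $0<\delta<1$, and let $n\to\infty$.
\begin{itemize}
\item If $M>1$ and $t$ are fixed, then $\gamma(s,t)<1$ requires $s=\Omega(n)$.
\item If $s=n^{o(1)}$ and $1<M\le n^{O(1)}$, then the least $t$ with $\gamma(s,t)\le\delta$ is $(1+o(1))\ln(nM)/(2\beta)$.
\end{itemize}
\end{cor}

\subsection{The Cost of Scaling and of Convex Separation}

Let $t_{\rm scal}$ and $t_{\rm sep}$ be the least numbers of rounds in which an algorithm finds, on every instance, a scaling vector and a convex separation respectively.

\begin{thm}\label{thm:3}
For every $M>1$,
\begin{align*}
\frac n8\min\{1,\lambda^2M\}-1\le t_{\rm scal}\le\min\left\{n,\ 1+\frac{2\ln n}{1-\lambda}+\frac{8\lambda^2Mn}{(1-\lambda)^2}\right\}.
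\end{align*}
\end{thm}

A scaling vector gives a convex separation in one more round (Lemma~\ref{lem:edge}). For $M>1$, however, a convex separation can be found exponentially faster than a scaling vector.

\begin{thm}\label{thm:4}
Let $M\ge1$. Suppose that the integers $B\ge2$ and $\ell\ge1$ satisfy $\cos(\alpha/\ell)\le\lambda$, where $\alpha=\arccos\big(2\sqrt B/(B+1)\big)$. Then
\begin{align}
t_{\rm sep}>\ell\left\lfloor\log_B\frac{n}{4\ell}\right\rfloor,\label{eq:seplow}
\end{align}
even for quadratic objectives on forests. For every fixed $\lambda$ and all large $n$,
\begin{align}
\frac{\ln n}{5\beta}\le t_{\rm sep}\le(1+o(1))\frac{\ln n}{\beta}.\label{eq:sep}
\end{align}
\end{thm}

\section{Proofs of Theorems~\ref{thm:1}--\ref{thm:4}}\label{sec4}

The main construction rests on one difference between the two cases. A quadratic objective asks $w$ to scale one symmetric matrix. A non-quadratic objective can ask it to scale many at once, and these can force $w$ to decrease steadily along a chain. We close such a chain into a ring and cut it at a place that the nodes cannot see. Three tools are needed.

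\subsection{Preliminary Lemmas}

The first lemma is standard.

\begin{lem}\label{lem:spec}
Let $A$ be $(\lambda,w)$-dominant with diagonal part $D$, and let $R=I-D^{-1/2}AD^{-1/2}$. Then $R$ and its entrywise absolute value $|R|$ have spectral norm at most $\lambda$. In particular, $A\succeq(1-\lambda)D$.
\end{lem}

\begin{IEEEproof}
Both matrices are symmetric. They are similar to $I-D^{-1}A$ and $|I-D^{-1}A|$, whose operator norms for $\|\cdot\|_w$ are at most $\lambda$.
\end{IEEEproof}

Condition (\ref{eq:dd}) is preserved by averaging. Hence, for every $y$,
\begin{align}
\nabla F(x^\star+y)=\bar Hy,\quad\text{where }\bar H=\int_0^1H(x^\star+\tau y)\,d\tau\text{ is $(\lambda,w)$-dominant.}\label{eq:avg}
\end{align}

\begin{lem}\label{lem:two}
Let $F$ satisfy Assumption~\ref{as:1} and have constant Hessian $A$ near a point $p$. Suppose that $h_r=1$ and that $(Ah)_i=0$ whenever $\dist(i,r)<t$. For every $t$-round algorithm there is an instance, obtained by adding linear terms to the $f_i$, on which
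\begin{align*}
\frac{\|\hat x-x^\star\|_v}{\|x^{(0)}-x^\star\|_v}\ge\frac{1}{v_r\|h\|_v}\quad\text{for all positive } v.
\end{align*}
\end{lem}

\begin{IEEEproof}
Take $x^{(0)}=p$ and $F^\pm(x)=F(x)-(\nabla F(p)\pm\epsilon Ah)^Tx$. For small $\epsilon>0$, the minimisers are $p\pm\epsilon h$. Node $r$ gives the same output on both instances, so its error is at least $\epsilon$ on one of them.
\end{IEEEproof}

The third lemma places any finite family of Hessians in a single objective, with arbitrarily small loss in $\lambda$ and $M$. To {\em cut} a set of edges means to replace their factors, or their matrix entries, by zero. The graph is left unchanged.

\begin{lem}\label{lem:super}
Let $0<\lambda'<\lambda$ and $1\le M'<M$. Let $A^1,\ldots,A^q$ be symmetric matrices with diagonal entries in $[1,M']$ and off-diagonal entries vanishing outside $E$. There are smooth factors and points $p^1,\ldots,p^q$ such that, after any set of edges is cut in both $F$ and the matrices:
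\begin{itemize}
\item[P1:] $H(x)=A^k$ for $x$ near $p^k$;
\item[P2:] if all the $A^k$ are $(\lambda',w)$-dominant for the same $w$, then $F$ satisfies Assumption~\ref{as:1}.
\end{itemize}
\end{lem}

\begin{IEEEproof}
Let $S=\max_{i,k}\sum_{j\ne i}|a^k_{ij}|$ before cutting. Choose $\eta>0$ with
\begin{align*}
(1+\eta)\lambda'\le(1-\eta S)\lambda,\qquad M'+\eta S\le(1-\eta S)M.
\end{align*}
We use a logarithmic cut-off. Take a smooth $\zeta:\mathbb{R}\to[0,1]$ equal to $1$ on $(-\infty,0]$ and to $0$ on $[1,\infty)$. For $z\in\mathbb{R}^2$ and $0<\epsilon\le1$, set $\chi(z)=\zeta(\epsilon\ln|z|)$, with $\chi(0)=1$, and $\psi(z)=z_1z_2\chi(z)$. Then $\psi=z_1z_2$ on the unit disc, and $\psi=0$ for $|z|\ge\varrho:=e^{1/\epsilon}$. The first and second derivatives of $\chi$ are $O(\epsilon/|z|)$ and $O(\epsilon/|z|^2)$. So, for small $\epsilon$,
\begin{align*}
|\nabla_{12}\psi|\le1+\eta,\qquad|\nabla_1^2\psi|\le\eta,\qquad|\nabla_2^2\psi|\le\eta\quad\text{on }\mathbb{R}^2.
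\end{align*}

Put $p^k=3k\varrho\mathbf 1$ and
\begin{align*}
f_{ij}(x_i,x_j)=\sum_ka^k_{ij}\,\psi(x_i-3k\varrho,\,x_j-3k\varrho).
\end{align*}
Choose $f_i$ with $f_i''$ smooth, valued in $[1,M']$, and equal to $a^k_{ii}$ on $I_k=[(3k-1)\varrho,(3k+1)\varrho]$. Then P1 holds.

If $x_i$ lies in no $I_k$, row $i$ of $H(x)$ has no off-diagonal entries and $H_{ii}(x)\in[1,M']$. If $x_i\in I_k$, then, whatever the other coordinates are,
\begin{align*}
|H_{ij}(x)|\le(1+\eta)|a^k_{ij}|\quad(j\ne i),\qquad|H_{ii}(x)-a^k_{ii}|\le\eta S.
\end{align*}
In particular, $H_{ii}(x)\ge(1-\eta S)a^k_{ii}$. The choice of $\eta$ now gives P2.
\end{IEEEproof}

\subsection{Proof of Theorem~\ref{thm:1}}

Take the depth-$t$ computation tree at $r$, whose vertices are the non-backtracking walks of length at most $t$ from $r$. Copy the factors onto it, and freeze the variables at depth $t$ at their initial estimates. Each free vertex has one neighbour for each neighbour of its original in $G$. The Hessian in the free variables therefore inherits (\ref{eq:dd}), and the tree objective is strongly convex by Lemma~\ref{lem:spec}. The recursion (\ref{eq:mp}) is dynamic programming on this tree, so the root value of its minimiser is $x_r^{(t)}$; see \cite{Roy1}.

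Define the error at a copy of $i$ as the distance of its value from $x_i^\star$, divided by $w_i$. By stationarity and (\ref{eq:avg}), the error at a free vertex is at most $\lambda$ times the largest error among its neighbours. Let $\mu_k$ be the largest error at depth at most $k$. Then $\mu_k\le\lambda\mu_{k+1}$ for $k<t$, and $\mu_t\le\max\{\lambda\mu_t,\|x^{(0)}-x^\star\|_w\}$. Hence $\mu_0\le\lambda^t\|x^{(0)}-x^\star\|_w$, which is (\ref{eq:rate}).

For the lower bound, fix $0<\lambda'<\lambda$. On the path $0,1,\ldots,t$, take $a_{kk}=1$, $a_{k,k+1}=-c$ and $w_k=(\lambda'/c)^k$. This matrix is $(\lambda,w)$-dominant once $\lambda'+c^2/\lambda'\le\lambda$. Put $h_0=1$, $h_1=1/c$ and $h_{k+1}=h_k/c-h_{k-1}$, so that $(Ah)_k=0$ for $k<t$. As $c\downarrow0$, we have $c^kh_k\to1$ and thus $\|h\|_w\to(\lambda')^{-t}$. Apply Lemma~\ref{lem:two} with $r=0$, and let $\lambda'\uparrow\lambda$. \hfill$\blacksquare$

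\subsection{Proof of Theorem~\ref{thm:2}}

For the lower bound, fix $0<\lambda'<\lambda$ and $1\le M'<M$, and put $K=\sqrt{mM'}$.

{\em The network.} Let $L$ be the least multiple of $t$ with $L\ge t+2s+1$. Then $2t\le L\le2(s+t)$. Arrange $L$ layers in a ring, indexed modulo $L$. Each layer has two halves of $m$ nodes, and each node is joined to all nodes of the two adjacent layers. This uses $2mL\le n$ nodes.

{\em One matrix for each node.} Let $r$ lie in layer $a$. For $0\le k\le t$, put
\begin{align*}
e_k=\lfloor(a+k)/t\rfloor-\lfloor a/t\rfloor\in\{0,1\}.
\end{align*}
For $\sigma=1,2$, let $S_0^\sigma=\{r\}$, and for $1\le k\le t$ choose a block $S_k^\sigma$ of $m^{e_k}$ nodes in half $\sigma$ of layer $a+k$. The symmetric matrix $A^r$ has diagonal entries $(M')^{e_k}$ on $S_k^\sigma$ and $1$ elsewhere. Apart from their transposes, its only non-zero off-diagonal entries are
\begin{align*}
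a^r_{ij}=-\frac{\lambda'}2\left(\frac{M'}{m}\right)^{(e_{k-1}+e_k)/2},\qquad i\in S_{k-1}^\sigma,\ j\in S_k^\sigma,\ 1\le k\le t.
\end{align*}
For $i\in S_k^\sigma$ and $k'=k\pm1\in[0,t]$, this gives
\begin{align}
\sum_{j\in S_{k'}^\sigma}\frac{|a^r_{ij}|}{a^r_{ii}}=\frac{\lambda'}2K^{e_{k'}-e_k}.\label{eq:block}
\end{align}
Each node is coupled to at most two blocks. For $r$, these are $S_1^1$ and $S_1^2$.

Define $h^r_i=K^{-e_k}T_k(1/\lambda')$ on $S_k^\sigma$, and $h^r_i=0$ elsewhere. At the point $1/\lambda'$, the Chebyshev polynomials satisfy $T_0=\lambda'T_1$ and $T_k=\frac{\lambda'}2(T_{k-1}+T_{k+1})$. By (\ref{eq:block}), $A^rh^r$ vanishes outside layer $a+t$. That layer is at distance $t$ from $r$, since $L\ge2t$.

{\em The instances.} Apply Lemma~\ref{lem:super} to the family $\{A^r\}$. Let $F^c$ be the resulting objective with all edges between layers $c$ and $c+1$ cut. Number the layers $l=c+1,\ldots,c+L$, and put $w_i=K^{-\lfloor l/t\rfloor}$ on layer $l$. Since $t$ divides $L$, every uncut edge from $i\in S_k^\sigma$ to $j\in S_{k'}^\sigma$, $k'=k\pm1$, has $w_j/w_i=K^{e_k-e_{k'}}$. By (\ref{eq:block}), every cut matrix $A^r$ is $(\lambda',w)$-dominant. So each $F^c$ satisfies Assumption~\ref{as:1}.

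{\em Hiding the cut.} Fix an $s$-round weight rule. Node $i$ outputs the same weight on all those $F^c$ for which layers $c$ and $c+1$ are at distance at least $s$ from $i$. Call this weight $\bar v_i$. On layer $l$, put $\omega_i=K^{l/t-\lfloor l/t\rfloor}$, which is well defined on the ring. Choose a ring node $r$ that minimises $\bar v_r/\omega_r$, and let $a$ be its layer.

Take $c=a+t+s$. Since $L\ge t+2s+1$, layers $c$ and $c+1$ are at distance at least $s$ from layers $a,\ldots,a+t$. The cut therefore leaves $A^r$ unchanged, and the output $v$ on $F^c$ equals $\bar v$ on these layers. For $i\in S_k^\sigma$, the choice of $r$ gives
\begin{align*}
v_i\ge v_r\,\omega_i/\omega_r=v_rK^{k/t-e_k}.
\end{align*}
Consequently,
\begin{align*}
v_r\|h^r\|_v\le\max_{0\le k\le t}K^{-k/t}T_k(1/\lambda')=\max\{1,\,T_t(1/\lambda')/K\},
\end{align*}
where the equality holds because $\ln\cosh$ is convex.

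Apply Lemma~\ref{lem:two} to $F^c$ at the point $p^r$. Linear terms do not change $v$, so we obtain an instance with error factor at least $\min\{1,K/T_t(1/\lambda')\}$. Letting $\lambda'\uparrow\lambda$ and $M'\uparrow M$ proves the lower bound in (\ref{eq:gamma}). If $\sqrt{mM}>T_t(1/\lambda)$, this minimum equals $1$ for $\lambda'$ and $M'$ close enough to their limits, which proves the second assertion.

{\em The upper bound.} Use $v_i=d_i^{-1/2}$, which is a one-round weight rule. The output $\hat x=x^{(0)}$ has factor $1$. Alternatively, node $r$ freezes the variables at distance $t$ at their initial estimates, minimises over the variables in $U=\{i:\dist(i,r)<t\}$, and outputs its own coordinate.

Let $y$ be the error of this local solution at distances up to $t$, extended by zero. By (\ref{eq:avg}), $\bar Hy$ vanishes on $U$. Form $D$ and $R$ from $\bar H$ as in Lemma~\ref{lem:spec}, and put $u=D^{1/2}y$. Then $Ru=u$ on $U$. Since $d_i\le D_{ii}\le Md_i$, splitting $u$ into its parts on and off $U$ gives
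\begin{align*}
\|u\|_2^2\le\lambda^2\|u\|_2^2+nM\|x^{(0)}-x^\star\|_v^2.
\end{align*}
By induction, $(R^ku)_i=u_i$ whenever $\dist(i,r)\le t-k$. Hence $(T_t(R/\lambda)u)_r=T_t(1/\lambda)u_r$. As $\|T_t(R/\lambda)\|_2\le1$, we get $|y_r|/v_r\le|u_r|\le\|u\|_2/T_t(1/\lambda)$, and the upper bound follows. \hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{thm:3}}

Suppose that an $s$-round algorithm always finds a scaling vector $v$. We may first set the initial estimates to zero and subtract from every factor its first-order Taylor polynomial at the origin. This does not change the Hessian, and it turns the algorithm into a weight rule. By Theorem~\ref{thm:1}, one round of message-passing strictly reduces every non-zero error in $\|\cdot\|_v$.

Take $m=\lfloor1/(\lambda^2M)\rfloor+1$, so that $\sqrt{mM}>T_1(1/\lambda)$. Theorem~\ref{thm:2} with $t=1$ forces $4m(s+1)>n$. Since $m\le2/\min\{1,\lambda^2M\}$, the lower bound follows.

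In $n$ rounds every node learns its whole component, so $t_{\rm scal}\le n$. For the other upper bound, rescale the variables so that $d_i=1$. Consider the matrices with zero diagonal whose $i$-th row is $(|H_{ij}(x)|/H_{ii}(x))_{j\ne i}$, where $x$ may depend on $i$. Let $\mathcal P$ be the closure of this set. Each $P\in\mathcal P$ satisfies $Pw\le\lambda w$. Lemma~\ref{lem:spec} gives $\sum_{j\ne i}H_{ij}^2/(H_{ii}H_{jj})\le\lambda^2$, and $H_{jj}\le MH_{ii}$. So the Frobenius norm satisfies $\|P\|_F^2\le\lambda^2Mn$.

Define $\Phi(u)_i=\max_{P\in\mathcal P}(Pu)_i$. This map is monotone, positively homogeneous and subadditive. Put $\theta=(1+\lambda)/2$ and $\rho=\lambda/\theta$. The map $u\mapsto\mathbf 1+\Phi(u)/\theta$ is a contraction in $\|\cdot\|_w$. As rows can be chosen independently, its fixed point is $u=(I-Q)^{-1}\mathbf 1$, where $Q=P/\theta$ for some $P\in\mathcal P$.

We bound this inverse by determinants, as in Carleman's resolvent inequality. By Hadamard's inequality, every cofactor of $I-Q$ is at most $\exp(\|Q\|_F^2/2)$ in absolute value. The eigenvalues of $Q$ have modulus at most $\rho$, they sum to zero, and their squared moduli sum to at most $\|Q\|_F^2$. Therefore
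\begin{align*}
\ln\det(I-Q)=-\sum_{k\ge2}\frac{\mathrm{tr}\,Q^k}{k}\ge-\frac{\|Q\|_F^2}{2(1-\rho)}.
\end{align*}
Each entry of $(I-Q)^{-1}$ is thus at most $\exp(\|Q\|_F^2/(1-\rho))$. It follows that
\begin{align*}
\mathbf 1\le u\le W\mathbf 1,\qquad W=n\exp\big(4\lambda^2Mn/(1-\lambda)\big).
\end{align*}
Since $\Phi(u)\le\theta u$, we have $\Phi^k(\mathbf 1)\le\theta^kW\mathbf 1<\mathbf 1$ for $k=\lfloor2\ln W/(1-\lambda)\rfloor+1$. The vector $v=\sum_{j=0}^{k-1}\Phi^j(\mathbf 1)$ can be computed in $k$ rounds. It satisfies $\Phi(v)\le v-\mathbf 1+\Phi^k(\mathbf 1)<v$, so it is a scaling vector. \hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{thm:4}}

The ratios $w_j/w_i$ of a scaling vector multiply to one around every cycle. A convex separation does not need this consistency.

\begin{lem}\label{lem:edge}
Under Assumption~\ref{as:1}, suppose that positive numbers $\tau_{ij}$, $j\in N_i$, and some $\theta<1$ satisfy
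\begin{align}
\tau_{ij}\tau_{ji}\ge1,\qquad\sum_{j\in N_i}\tau_{ij}|H_{ij}(x)|\le\theta H_{ii}(x)\label{eq:edge}
\end{align}
for all edges, nodes and $x$. Then there is a convex separation in which $\phi_{ij}$ is determined by $f_{ij}$ and $\tau_{ij}$.
\end{lem}

\begin{IEEEproof}
Put $g_{ij}(\xi)=\inf_y\{\nabla_1^2f_{ij}(\xi,y)-\tau_{ij}|\nabla_{12}f_{ij}(\xi,y)|\}$. The neighbours of $i$ vary independently, so (\ref{eq:edge}) gives
\begin{align}
f_i''(\xi)+\sum_{j\in N_i}g_{ij}(\xi)\ge(1-\theta)d_i>0.\label{eq:node}
\end{align}
Each $g_{ij}$ is upper semicontinuous and locally bounded above. By (\ref{eq:node}), it is also locally bounded below. Let $\phi_{ij}$ be the double integral of $-g_{ij}$ from $0$. Its derivative is locally Lipschitz, and $f_i-\sum_j\phi_{ij}$ is strictly convex by (\ref{eq:node}).

Restrict $f_{ij}+\phi_{ij}+\phi_{ji}$ to a line with direction $(z_1,z_2)$. Its derivative is locally Lipschitz. Almost everywhere, its second derivative is at least
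\begin{align*}
|\nabla_{12}f_{ij}|\,\big(\tau_{ij}z_1^2-2|z_1z_2|+\tau_{ji}z_2^2\big)\ge0.
\end{align*}
So the new edge factor is convex.
\end{IEEEproof}

\begin{rem}
Zhang and Fu suggest that the equivalence of scaled diagonal dominance and convex separability may extend to non-quadratic objectives. Lemma~\ref{lem:edge} with $\tau_{ij}=w_j/w_i$ gives one direction, under Assumption~\ref{as:1} and with $C^1$ components. The other direction fails for $x_1^2+x_2^2+(x_1+2x_2)^4+(2x_1+x_2)^4$. Going to infinity along the lines where one quartic term vanishes would force both $2w_2\le\lambda w_1$ and $2w_1\le\lambda w_2$.
\end{rem}

{\em The upper bound.} Fix $0<b<\beta$, and let $k$ be the least positive integer with
\begin{align*}
\kappa:=\frac1{\cosh b}\left(1-\frac{n\sinh^2b}{2\sinh^2kb}\right)>\lambda.
\end{align*}
Then $k=\ln n/(2b)+O(1)$. For each node $c$, choose a positive vector $w^c$ for which every $H(x)$ satisfies (\ref{eq:dd}) in all rows $i$ with $\dist(c,i)<k$. Such a vector exists by Assumption~\ref{as:1}. We choose it by a fixed rule from the local data of those nodes. Define
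\begin{align*}
u_c(i)=\sinh\big(b\max\{k-\dist(c,i),0\}\big),\qquad Z_i=\sum_cu_c(i)^2,\qquad
\tau_{ij}=\frac1{\kappa Z_i}\sum_cu_c(i)^2\,\frac{w^c_j}{w^c_i}.
\end{align*}
Node $i$ can compute its numbers $\tau_{ij}$ in $2k-1$ rounds. Averaging (\ref{eq:dd}) over $c$ gives the second condition in (\ref{eq:edge}), with $\theta=\lambda/\kappa$.

For adjacent $i$ and $j$, the arguments of $\sinh$ in $u_c(i)$ and $u_c(j)$ differ by $0$ or $b$. The identity
$\sinh^2x+\sinh^2y-2\cosh(x-y)\sinh x\sinh y=\sinh^2(x-y)$ therefore yields
\begin{align*}
Z_i+Z_j-2\cosh b\sum_cu_c(i)u_c(j)\le n\sinh^2b.
\end{align*}
Since $Z_i,Z_j\ge\sinh^2kb$, we get
\begin{align*}
\sum_cu_c(i)u_c(j)\ge\kappa\,\frac{Z_i+Z_j}2\ge\kappa\sqrt{Z_iZ_j}.
\end{align*}
The Cauchy--Schwarz inequality now gives $\tau_{ij}\tau_{ji}\ge1$. By Lemma~\ref{lem:edge}, $t_{\rm sep}\le\ln n/b+O(1)$. As $b<\beta$ was arbitrary, the upper bound in (\ref{eq:sep}) follows.

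{\em The lower bound.} Replace each edge of the infinite $(B+1)$-regular tree by a path of $\ell$ edges. Call the original vertices {\em branch nodes}, and let $\Delta_i$ be the degree of $i$. Take $f_i=\Delta_ix_i^2/2$, $f_{ij}=-x_ix_j$ and $x^{(0)}=0$.

We first check dominance. Put $a=\alpha/\ell$ and
\begin{align*}
p(k)=\frac{\sin((\ell-k)a)+B^{-1/2}\sin(ka)}{\sin\alpha}>0,\qquad0\le k\le\ell.
\end{align*}
Root the tree at a branch node, and give weight $B^{-l/2}p(k)$ to the nodes at depth $l\ell+k$. This is consistent, since $p(0)=1$ and $p(\ell)=B^{-1/2}$. Using $(B+1)\cos\alpha=2\sqrt B$, we find
\begin{align*}
p(k-1)+p(k+1)=2p(k)\cos a,\qquad\sqrt B\,p(\ell-1)+Bp(1)=(B+1)\cos a,\qquad p(1)\le\cos a.
\end{align*}
Since $\cos a\le\lambda$, these give (\ref{eq:dd}) at nodes of degree two, at non-root branch nodes, and at the root, respectively. Every finite subtree, with the same factors, therefore satisfies Assumption~\ref{as:1} with $M=1$.

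Suppose that a $t$-round algorithm always finds a convex separation, with $t\le\ell\lfloor\log_B(n/(4\ell))\rfloor$. Take a path $i_0,\ldots,i_\ell$ between two consecutive branch nodes, together with all nodes within distance $t$ of it. This subtree has at most $4\ell B^{\lceil t/\ell\rceil}\le n$ nodes. Pad it, and assign the labels $1,\ldots,n$ uniformly at random.

Let $c_{ij}=\phi_{ij}(1)+\phi_{ij}(-1)-2\phi_{ij}(0)$. Take second differences of the new components at the origin, in direction $(1,1)$ for an edge. For every labelling, they give
\begin{align*}
c_{ij}+c_{ji}\ge2,\qquad\sum_{j\in N_i}c_{ij}<\Delta_i.
\end{align*}
Sum the first inequality over the $\ell$ edges of the path, and subtract the second at its $\ell-1$ interior nodes. The result is $c_{i_0i_1}+c_{i_\ell i_{\ell-1}}\ge2$.

The $B+1$ branches at $i_0$ are identical to depth $t$, and the distribution of their labels is invariant under permuting them. So the $B+1$ numbers $c_{i_0j}$ have the same expectation, which must be less than $1$. The same holds at $i_\ell$. This contradiction proves (\ref{eq:seplow}).

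It remains to choose $B$ and $\ell$. If $e^{2\beta}\ge2$, take $\ell=1$ and $B=\lceil e^{2\beta}\rceil\le e^{4\beta}$. Then $\cos\alpha=1/\cosh(\frac12\ln B)\le\lambda$. Otherwise take $B=2$, for which $\alpha=\arcsin\frac13>\frac13$, and $\ell=\lfloor\alpha/\arccos\lambda\rfloor\ge1$. Since $\arccos\lambda\le\beta$, we have $\ell\ge1/(6\beta)$. In both cases $\ell/\ln B>1/(5\beta)$, which gives the lower bound in (\ref{eq:sep}). \hfill$\blacksquare$

\section{Scaling and Separation for Quadratic Optimisation}\label{sec5}

Now let $M=1$, so that $F$ has a constant Hessian $A$. Chebyshev iteration then finds a scaling vector quickly. This shows that the hypothesis $M>1$ in Theorems~\ref{thm:2} and \ref{thm:3} cannot be removed.

\begin{thm}\label{thm:5}
Let Assumption~\ref{as:1} hold with $M=1$, and let $\lambda<\theta\le1$. In
\begin{align*}
k=\left\lfloor\frac{\ln(4n)}{2\arcosh(\theta/\lambda)}\right\rfloor+1
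\end{align*}
rounds, a weight rule finds $v$ with $\sum_{j\ne i}v_j|a_{ij}|<\theta v_ia_{ii}$ for all $i$. Consequently, $\gamma(k,t)\le\theta^t$ for all $t$.
\end{thm}

\begin{IEEEproof}
With $D$ and $R$ as in Lemma~\ref{lem:spec}, put $C=|R|/\theta$ and $p(z)=T_k(\theta z/\lambda)/T_k(\theta/\lambda)$. Since $p(1)=1$, the vector $u=(I-C)^{-1}(I-p(C))\mathbf 1$ is a polynomial of degree $k-1$ in $C$ applied to $\mathbf 1$. It can therefore be computed in $k$ rounds.

We have $\|p(C)\mathbf 1\|_2\le\sqrt n/T_k(\theta/\lambda)<1$, so every entry of $(I-C)u$ is positive. As $(I-C)^{-1}=\sum_{j\ge0}C^j$, so is every entry of $u$. Take $v=D^{-1/2}u$. The last assertion follows from Theorem~\ref{thm:1}.
\end{IEEEproof}

Take $\theta=1$, and spend one more round to apply Lemma~\ref{lem:edge} with $\tau_{ij}=v_j/v_i$. Together with Theorem~\ref{thm:4}, this shows that $t_{\rm scal}$ and $t_{\rm sep}$ are both $\Theta(\log n)$ for fixed $\lambda$ and $M=1$. For a sequence of values of $\lambda$, the bounds agree to within five rounds.

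\begin{cor}\label{cor:2}
Let $M=1$ and $\lambda=2\sqrt B/(B+1)$ for an integer $B\ge2$, so that $2\beta=\ln B$. Then
\begin{align*}
\lfloor\log_B(n/4)\rfloor+1\le t_{\rm sep}\le t_{\rm scal}+1\le\lfloor\log_B(4n)\rfloor+2.
\end{align*}
\end{cor}

\section{Conclusions}\label{sec6}

In its own norm, the bound of Zhang and Fu can be sharpened to $\lambda^t$ and, for $t<n$, no further. A bound independent of $n$ in a computed norm costs $O(\log n)$ rounds of preparation for quadratic objectives and $\Omega(n)$ rounds for every $M>1$. Dispensing with convex components saves $\Theta(\log n)$ rounds in the worst case.

Some gaps remain. For fixed $\lambda$, the two sides of (\ref{eq:gamma}) may differ by a factor of order $\sqrt{s+t}$. The leading constant of $t_{\rm sep}$ is determined only in the setting of Corollary~\ref{cor:2}. We have not treated randomised algorithms, and our upper bounds for non-quadratic objectives do not account for message size or local computation.

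\end{document}
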